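\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Compound Krylov subspaces of near-optimal dimension\\ for positive definite parametric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

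\begin{document}
\maketitle

\begin{abstract}
\noindent
We study reduced bases for $n\times n$ systems $A(\sigma)x(\sigma)=b$, where $\|b\|=1$ and $A$ is a linear, symmetric matrix-valued function of $s$ parameters with eigenvalues in $[1,a]$. Let $N(\eps)$ be the least dimension of a subspace within distance $\eps$ of all solutions. We give a deterministic adaptive compound Krylov method that returns a subspace of dimension at most $2N(\eps)$ within distance $5\eps$ of all solutions. It computes no snapshots. It applies the coefficient matrices to $O(a^3N(\eps/(3a))\log(1/\eps))$ vectors, and its other work, in exact arithmetic, is linear in $n$. This holds for any finite parameter set. It holds with $13\eps$ in place of $5\eps$ for a box, at a cost that is polynomial for fixed $s$. It also holds when the parameters range over all symmetric \emph{matrices} with spectra in given intervals, provided that the eigenvalue bounds persist. Then $N(\eps)$ refers to this larger family, no training set is used, and the cost is polynomial in $s$. In the worst case, no method of Krylov type reduces the number of vectors by more than a factor depending on $a$. For matrix parameters, the resulting model of the compliance is optimal among all linear pencils, up to a factor $4$ in the order and $100a$ in the error.
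\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_s\in\R^{n\times n}$ be symmetric, $b\in\R^n$ a unit vector, $S=\prod_{i=1}^s[\alpha_i,\beta_i]$, and $a>1$. We consider the problem: given $\sigma\in S$, find $x(\sigma)\in\R^n$ such that
\begin{equation}\label{eq:linsys}
A(\sigma)x(\sigma)=b,\qquad A(\sigma)=\sum_{i=1}^s\sigma_iA_i .
\end{equation}
The eigenvalues of $A(\sigma)$ are assumed to lie in $[1,a]$. Such systems result from preconditioning the finite element method (FEM) for elliptic PDEs with parametric coefficients. A reduced basis method builds a small subspace off-line and computes Galerkin solutions from it on-line. The best that it can achieve is described by the Kolmogorov widths $d_r$ of the solution set, or equivalently by the least dimension $N(\eps)$ that permits the accuracy $\eps$.

The standard off-line method is the greedy selection of snapshots. It inherits algebraic and stretched exponential rates from the widths \cite{BCDDPW,DPW}. For an individual problem, the bound in \cite{DPW} is that $2r$ snapshots give an error $O(\sqrt{d_r})$. Each step maximises an error estimator over a training set. Grids grow exponentially with $s$, and random training sets give probabilistic guarantees under assumptions on polynomial approximability \cite{CDDN}. The reduced Krylov bases of \cite{LZZ} avoid snapshots and are analysed for problems with two terms. Adaptive low-rank solvers \cite{BCD,BS} control ranks for errors in a Hilbert norm, such as the mean square over the parameters.

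Autio and Hannukainen \cite{AH} avoid both snapshots and training sets by using the \emph{compound Krylov} (CK) subspaces
\[
CK_j=\spn\{A_{i_1}\cdots A_{i_k}b \;:\; 0\le k<j\}.
\]
They truncate these spaces by low-rank approximation, bound the error, and observe small dimensions in experiments. They do not bound the dimension, and they leave the use of sparsity open.

In this work we show that a CK subspace can be truncated so that its dimension is \emph{instance optimal}: it is at most $2N(\eps)$ for every problem, at an error that is an absolute constant times $\eps$. No decay of the widths is assumed. The matrices are accessed only through \emph{calls} $v\mapsto(A_1v,\dots,A_sv)$.

Our starting point is that the construction of $CK_j$ never uses that the parameters commute. We therefore allow each $\sigma_i$ to be replaced by a symmetric matrix of any order with spectrum in $[\alpha_i,\beta_i]$. We call this family the \emph{matrix box}. The results are as follows.
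\begin{enumerate}
\item For a finite set of scalar parameters, and for the matrix box under the same eigenvalue bounds, we obtain dimension $2N(\eps)$ and distance $5\eps$ with $O(a^3N(\eps/(3a))\log(1/\eps))$ calls (Theorems~\ref{thm:main} and~\ref{thm:cost}). For the matrix box, the other work is linear in $n$ and polynomial in $s$, $a$, $\log(1/\eps)$ and the number of calls. The error bound then holds in particular on all of $S$.
\item For the scalar box $S$ and its own Kolmogorov widths, we obtain dimension $2N(\eps)$ and distance $13\eps$ with the same bound on the calls. The other work is polynomial for fixed $s$ (Corollary~\ref{cor:box}).
\item In the worst case, the number of calls is optimal among methods of Krylov type, up to a factor depending only on $a$ (Theorem~\ref{thm:calls}).
\item On the matrix box, the Galerkin model of the compliance is near-optimal among all linear pencils, including those that are not obtained by projection (Theorem~\ref{thm:models}).
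\end{enumerate}
The widths of the matrix box can be much larger than those of $S$ (Remark~\ref{rem:gap}). They are, however, the quantities that govern the singular values studied in \cite{AH}; see Proposition~\ref{prop:sv}. Matrix parameters also arise in their own right, for example in stochastic Galerkin matrix equations \cite{PSS}.

Several ingredients come from other fields. The enrichment step follows the bulk chasing of adaptive finite element and wavelet methods \cite{Dorfler,GHS}, and the final compression corresponds to the coarsening of \cite{CDD}. The semidefinite relaxation of a subspace was used for radii of finite point sets in \cite{VVYZ}. In robust control, scalar boxes lead to NP-hard problems \cite{Nem}, whereas noncommuting parameters lead to linear matrix inequalities \cite{MIF}. Model reduction with such parameters is characterised in \cite{BDG} by inequalities with a nonconvex coupling condition. The main new step here is a bulk criterion for subspaces that holds for all parameters at once. It can be met in polynomial time without knowing any solution.

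Section~\ref{sec:bg} fixes the setting. The method is analysed in Section~\ref{sec:ck} and its cost in Section~\ref{sec:cost}. Section~\ref{sec:lower} contains lower bounds and examples, and Section~\ref{sec:con} concludes.

\section{Background}\label{sec:bg}

We write $\langle X,Y\rangle=\tr X^TY$, $\|X\|$ for the corresponding Frobenius norm, and $\|X\|_2$ for the spectral norm. The orthogonal projection onto a subspace $V$ is $\Pi_V$. Operation counts refer to exact real arithmetic, with a symmetric eigendecomposition of order $k$ counted as $O(k^3)$ operations.

\subsection{Scalar and matrix parameters}

\begin{definition}
An \emph{instance} is a tuple $p=(G_1,\dots,G_s,c)$, where $m\in\mathbb N$, $c\in\R^m$, $\|c\|\le1$, and $G_i\in\R^{m\times m}$ is symmetric with $\alpha_iI\preceq G_i\preceq\beta_iI$. Its solution $X_p\in\R^{n\times m}$ satisfies
\[
\cA_pX_p=bc^T,\qquad\text{where}\quad \cA_pX:=\sum_{i=1}^sA_iXG_i .
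\]
The \emph{matrix box} is the family of all instances, of all orders $m$.
\end{definition}

A vector $\sigma\in S$ is the instance with $m=1$, $G_i=\sigma_i$ and $c=1$. In what follows, $\cP$ is a subset of $S$ or the matrix box. We always assume that
\begin{equation}\label{eq:ell}
\|X\|^2\le\|X\|_p^2:=\langle\cA_pX,X\rangle\le a\|X\|^2\qquad\text{for all $p\in\cP$ and all $X$}.
\end{equation}

\subsection{Application in FEM}

Let $K_i$ be the stiffness matrix of a coefficient $\psi_i$, let $\bar K=R_0R_0^T$ be a reference stiffness matrix, and set $A_i=R_0^{-1}K_iR_0^{-T}$. A product with $A_i$ consists of a sparse product and two triangular solves.

In two standard cases, \eqref{eq:ell} holds on the matrix box with the same $a$ as on $S$. First, if all $A_i\succeq0$, then
\[
A(\alpha)\otimes I\preceq\sum_iA_i\otimes G_i\preceq A(\beta)\otimes I .
\]
This covers both examples of \cite{AH}. Second, suppose that the $\psi_i$ are scalar functions of any sign, and that $\sum_i\sigma_i\psi_i$ lies between the reference coefficient and $a$ times it for all $\sigma\in S$. At each point of the domain, the eigenvalues of $\sum_i\psi_iG_i$ obey the same bounds. Integration gives \eqref{eq:ell}.

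\subsection{Subspace methods}

The \emph{subspace solution} $X_p^V$ is the best approximation of $X_p$ in the norm $\|\cdot\|_p$ by matrices with columns in $V$. Its error and residual are
\[
e_p(V)=\|X_p-X_p^V\|_p,\qquad R_p^V=bc^T-\cA_pX_p^V .
\]
We have $\Pi_VR_p^V=0$, $\|X_p^V\|\le1$ and $e_p(V)\le1$. Since $e_p(V)^2=\langle R_p^V,\cA_p^{-1}R_p^V\rangle$, assumption \eqref{eq:ell} gives
\begin{equation}\label{eq:res}
a^{-1}\|R_p^V\|^2\le e_p(V)^2\le\|R_p^V\|^2,\qquad e_p(V)^2\le a\|(I-\Pi_V)X_p\|^2 .
\end{equation}
The columns of $R_p^V$ lie in $V^+\ominus V$, where
\[
V^+:=V+\spn\{b\}+A_1V+\dots+A_sV .
\]
Finally, define
\[
\dist(\cP,V)=\sup_{p\in\cP}\|(I-\Pi_V)X_p\|,\quad d_r=\min_{\dim V\le r}\dist(\cP,V),\quad N_\cP(\eps)=\min\{r: d_r\le\eps\}.
\]
For $\cP\subset S$, the $d_r$ are the usual Kolmogorov widths.

\subsection{The ellipsoid method}\label{sec:ell}

We use the ellipsoid method \cite{GLS} in the following form. Let $\mathcal C$ be a compact convex set in a space of dimension $d$. Assume that it has a separation oracle, contains a given ball of radius $r_0$, and has diameter at most $r_1$. Let $f$ be convex and vary by at most $\Lambda$ on $\mathcal C$. Suppose that for each $x\in\mathcal C$ we can compute an affine function $l_x\le f$ with $l_x(x)\ge f(x)-\delta$. Then we can find $x\in\mathcal C$ with
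\begin{equation}\label{eq:ellipsoid}
l_x(x)\le\min_{\mathcal C}f+\delta
\end{equation}
using a number of operations and oracle queries polynomial in $d$, $\log(2+r_1/r_0)$ and $\log(2+\Lambda/\delta)$.

The inexact oracle causes no difficulty. Shrink $\mathcal C$ about a minimiser by the factor $\min\{1,\delta/\Lambda\}$. Once the ellipsoid has smaller volume than this copy, a point $y$ of the copy has been cut off at some feasible $x$. For that $x$ we have $l_x(x)\le l_x(y)\le f(y)\le\min f+\delta$.

\section{Adaptive compound Krylov subspaces}\label{sec:ck}

From now on, unless stated otherwise, $\cP$ is either a finite set $\Xi\subset S$ or the matrix box. We first show how to find a worst instance for a given subspace. We then use this to select new basis vectors.

\subsection{Linearisation process}

The dependence on the parameters becomes linear when we pass to Gram matrices. The next lemma is Krein's extension theorem \cite{Krein} in matrix form.

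\begin{lemma}\label{lem:krein}
Let $Y,Y'\in\R^{q\times m}$. There is a symmetric $T$ with $\|T\|_2\le1$ and $Y'=YT$ if and only if $YY'^T$ is symmetric and $Y'Y'^T\preceq YY^T$.
\end{lemma}

\begin{proof}
Necessity is clear. Conversely, $Y^Tv\mapsto Y'^Tv$ is a well-defined contraction from $E=\operatorname{range}Y^T$ into $\R^m=E\oplus E^\perp$. Its $E$-component $P$ is symmetric. Its $E^\perp$-component has the form $KD$, where $D=(I-P^2)^{1/2}$ and $\|K\|_2\le1$. It is extended by
\[
T=\begin{bmatrix}I&0\\0&K\end{bmatrix}\begin{bmatrix}P&D\\D&-P\end{bmatrix}\begin{bmatrix}I&0\\0&K^T\end{bmatrix}.
\]
The middle factor is symmetric and orthogonal, so $T$ is a symmetric contraction.
\end{proof}

\begin{lemma}\label{lem:worst}
Let $Q\in\R^{n\times q}$ be an orthonormal basis of $V$. Assume that $b$, $Q$ and all $A_iQ$ are given in orthonormal coordinates of $V^+$. Let $F_p$ denote either $X_p^V$ or $R_p^V$, let $H$ be symmetric on $V^+$ with $\|H\|_2\le1$, and let $0<\delta\le1$. Then one can compute $p\in\cP$ and the coordinates of $F_p$ such that
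\[
\langle HF_p,F_p\rangle\ge\sup_{p'\in\cP}\langle HF_{p'},F_{p'}\rangle-\delta .
\]
The cost is polynomial in $s$, $q$ and $\log(2a/\delta)$, and in $|\Xi|$ if $\cP=\Xi$.
\end{lemma}

\begin{proof}
For $\cP=\Xi$, solve all the reduced systems. For the matrix box, let $\sigma^\circ$ be the centre of $S$ and $h_i=(\beta_i-\alpha_i)/2$. Write $G_i=\sigma_i^\circ I+h_iT_i$ with symmetric contractions $T_i$. Put $B_0=A(\sigma^\circ)$ and $B_i=h_iA_i$. The scalar instances show that $\|B_i\|_2\le a$ for $0\le i\le s$.

Let $\ell=1+(s+1)q$. For $c\in\R^m$ and $Y_0,\dots,Y_s\in\R^{q\times m}$, define
\[
\Phi=\begin{bmatrix}c&Y_0^T&\cdots&Y_s^T\end{bmatrix}^T\in\R^{\ell\times m},\qquad C=\begin{bmatrix}b&-B_0Q&\cdots&-B_sQ\end{bmatrix}.
\]
If $Y_i=Y_0T_i$ for $i\ge1$, then
\begin{equation}\label{eq:lin}
C\Phi=bc^T-\cA_p(QY_0).
\end{equation}
Set $\zeta=\delta/(6a^2)$. Let $\cG$ be the set of Gram matrices $\Gamma=\Phi\Phi^T\in\R^{\ell\times\ell}$ for which
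\[
\|c\|^2\le1,\qquad \|Q^TC\Phi\|^2\le\zeta^2,\qquad Y_0Y_i^T=Y_iY_0^T,\qquad Y_iY_i^T\preceq Y_0Y_0^T\quad(1\le i\le s).
\]
Together with $\Gamma\succeq0$, these are linear equations and linear matrix inequalities in $\Gamma$. Let $F(\Phi)$ be $QY_0$ or $C\Phi$, according to the choice of $F_p$. Then $\psi(\Gamma)=\langle HF(\Phi),F(\Phi)\rangle$ is linear in $\Gamma$. Taking $QY_0=X_p^V$ and $Y_i=Y_0T_i$ shows that every instance $p$ gives a point of $\cG$ with $\psi=\langle HF_p,F_p\rangle$.

Conversely, factor $\Gamma\in\cG$ with $m=\ell$. Lemma~\ref{lem:krein} constructs matrices $T_i$, and hence an instance $p$, for which \eqref{eq:lin} holds. The matrix $D=QY_0-X_p^V$ has columns in $V$ and satisfies $\cA_pD=R_p^V-C\Phi$. Therefore
\[
\|D\|^2\le\langle\cA_pD,D\rangle=-\langle C\Phi,D\rangle\le\zeta\|D\| .
\]
It follows that $\|F(\Phi)-F_p\|\le a\zeta$. Since $\|F_p\|\le\sqrt a$,
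\[
|\psi(\Gamma)-\langle HF_p,F_p\rangle|\le a\zeta(2\sqrt a+a\zeta)\le\delta/2 .
\]
It thus suffices to maximise $\psi$ on $\cG$ to accuracy $\delta/2$. The matrix $F_p$ is then obtained from a linear system of order $q\ell$.

We check the assumptions of Section~\ref{sec:ell} within the subspace defined by the equations $Y_0Y_i^T=Y_iY_0^T$. On $\cG$ we have $\|Y_i\|\le\|Y_0\|\le1+\zeta\le2$, so $\tr\Gamma\le4s+5$. Let $\tau=\zeta^2/(4a^2\ell)$ and $\Gamma_0=\tau\diag(1,2I,I,\dots,I)$. If $\|\Gamma-\Gamma_0\|\le\tau/2$, then $0\preceq\Gamma\preceq3\tau I$ and $Y_iY_i^T\preceq\frac32\tau I\preceq Y_0Y_0^T$. Moreover $\|c\|^2\le3\tau\le1$ and $\|Q^TC\Phi\|^2\le3\tau a^2\ell\le\zeta^2$. Hence $\cG$ contains a ball of radius $\tau/2$. Eigendecompositions provide a separation oracle.
\end{proof}

\subsection{Selection of a subspace}

For a subspace $Z$, we relax the projections of rank at most $r$ to the convex set
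\[
\cW_r(Z)=\{W: 0\preceq W\preceq\Pi_Z,\ \tr W\le r\}.
\]

\begin{lemma}\label{lem:round}
Let $W\in\cW_r(Z)$ and $0<\vartheta\le1$. Let $M\subset Z$ be spanned by the eigenvectors of $W$ with eigenvalues above $\vartheta/2$. Then $\dim M\le2r/\vartheta$, and every $F$ with columns in $Z$ satisfies
\[
\tfrac\vartheta2\|F\|^2-\big(1-\tfrac\vartheta2\big)\|\Pi_MF\|^2\le\vartheta\|F\|^2-\langle WF,F\rangle .
\]
\end{lemma}

\begin{proof}
Use $\tr W\le r$ and $W\preceq\frac\vartheta2\Pi_Z+(1-\frac\vartheta2)\Pi_M$.
\end{proof}

\begin{lemma}\label{lem:select}
In the setting of Lemma~\ref{lem:worst}, let $Z\subset V^+$ contain the columns of all $F_p$, and let $\vartheta,\gamma\in(0,1]$. There is a procedure $\textsc{Select}(F,Z,\vartheta,\gamma)$ that returns a subspace $M\subset Z$ with
\begin{equation}\label{eq:select}
\tfrac\vartheta2\|F_p\|^2-\big(1-\tfrac\vartheta2\big)\|\Pi_MF_p\|^2\le2\gamma\qquad\text{for all }p\in\cP .
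\end{equation}
Moreover, $\dim M\le(2/\vartheta)\dim E$ for every subspace $E\subset\R^n$ such that
\begin{equation}\label{eq:competitor}
\vartheta\|F_p\|^2-\|\Pi_EF_p\|^2\le\gamma\qquad\text{for all }p\in\cP .
\end{equation}
The cost is as in Lemma~\ref{lem:worst}, with $\gamma$ in place of $\delta$.
\end{lemma}

\begin{proof}
Define the convex function
\[
f(W)=\sup_{p\in\cP}\langle(\vartheta\Pi_Z-W)F_p,F_p\rangle .
\]
It is bounded by $a$ in absolute value on $\cW_r(Z)$. Apply Lemma~\ref{lem:worst} with $H=\vartheta\Pi_Z-W$ and $\delta=\gamma/2$. The resulting instance gives an affine minorant $l_W$ of $f$ with $l_W(W)\ge f(W)-\delta$.

Let $z=\dim Z$; the case $z=0$ is trivial. For $r\ge1$, the set $\cW_r(Z)$ contains the ball of radius $1/(2z)$ about $\Pi_Z/(2z)$ in the space of symmetric operators on $Z$. Its diameter is at most $\sqrt z$. By \eqref{eq:ellipsoid} we can find $W\in\cW_r(Z)$ and $\varphi=l_W(W)+\delta$ with
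\[
f(W)\le\varphi\le\min_{\cW_r(Z)}f+\gamma .
\]
For $r=0$, one query suffices. Do this for $r=0,1,\dots$ and stop as soon as $\varphi\le2\gamma$. This happens for some $r\le z$, because $f(\Pi_Z)\le0$. Return the space $M$ of Lemma~\ref{lem:round}, which satisfies \eqref{eq:select}.

If $E$ satisfies \eqref{eq:competitor}, then $W_E=\Pi_Z\Pi_E\Pi_Z$ belongs to $\cW_{\dim E}(Z)$ and $f(W_E)\le\gamma$. Hence the loop stops at some $r\le\dim E$.
\end{proof}

\subsection{Enrichment and compression}

The next lemma connects the residuals, which we can compute, to the widths, which we do not know. A single space of dimension $N_\cP(\eta)$ captures a fixed fraction of every residual that is large compared with $\eta$.

\begin{lemma}\label{lem:bulk}
For every subspace $V$ and $\eta>0$ there is a subspace $E$ with $\dim E\le N_\cP(\eta)$ such that
\[
a^{-1}\|R_p^V\|^2-\|\Pi_ER_p^V\|^2\le a\eta^2\qquad\text{for all }p\in\cP .
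\]
\end{lemma}

\begin{proof}
Choose $V_*$ of dimension $N_\cP(\eta)$ with $\dist(\cP,V_*)\le\eta$. Put $V'=V+V_*$ and $E=V'\ominus V$. Fix $p$ and let $D=X_p^{V'}-X_p^V$. Galerkin orthogonality and $\Pi_VR_p^V=0$ give
\[
\|D\|_p^2=\langle R_p^V,D\rangle=\langle\Pi_ER_p^V,D\rangle\le\|\Pi_ER_p^V\|\,\|D\|_p .
\]
Using \eqref{eq:res}, we conclude that
\[
a^{-1}\|R_p^V\|^2\le e_p(V)^2=\|D\|_p^2+e_p(V')^2\le\|\Pi_ER_p^V\|^2+a\eta^2 .\qedhere
\]
\end{proof}

\begin{algorithm}\label{alg}
Let $0<\eps\le1/2$. Set $\rho=1-1/(4a^2)$ and $\eta_k^2=\rho^k/(8a^2)$. Let $j$ be the least integer with $\rho^j\le\eps^2$, and let $V_0=\{0\}$.
\begin{enumerate}
\item \textbf{Enrichment.} For $k=0,\dots,j-1$, compute
\[
M_k=\textsc{Select}\big(R^{V_k},\,V_k^+\ominus V_k,\,1/a,\,a\eta_k^2\big),\qquad V_{k+1}=V_k\oplus M_k,
\]
and make one call for each vector of an orthonormal basis of $M_k$.
\item \textbf{Compression.} Return $V=\textsc{Select}\big(X^{V_j},\,V_j,\,1,\,4\eps^2\big)$.
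\end{enumerate}
\end{algorithm}

Since $V_{k+1}\subset V_k^+$, induction gives $V_k\subset CK_k$. The output is therefore a subspace of $CK_j$.

\begin{theorem}\label{thm:main}
Let $\cP$ be a finite subset of $S$ or the matrix box, and assume \eqref{eq:ell}. The output of Algorithm~\ref{alg} satisfies
\[
\dim V\le2N_\cP(\eps),\qquad\dist(\cP,V)\le5\eps,\qquad\sup_{p\in\cP}e_p(V)\le5\sqrt a\,\eps .
\]
The number $t$ of calls satisfies
\begin{equation}\label{eq:t}
t\le2a\sum_{k=0}^{j-1}N_\cP(\eta_k)\le2a\,\big\lceil8a^2\ln(1/\eps)\big\rceil\,N_\cP\Big(\frac{\eps}{3a}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:select} and~\ref{lem:bulk} give $\dim M_k\le2aN_\cP(\eta_k)$. For $k<j$ we have $\rho^k>\eps^2$, so $\eta_k>\eps/(3a)$. Also $j\le\lceil8a^2\ln(1/\eps)\rceil$. This proves \eqref{eq:t}.

Fix $p$ and write $R=R_p^{V_k}$. By \eqref{eq:select},
\[
\|\Pi_{M_k}R\|^2\ge\frac1{2a}\|R\|^2-2a\eta_k^2 .
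\]
Let $D=a^{-1}\Pi_{M_k}R$. The matrix $X_p^{V_k}+D$ has columns in $V_{k+1}$. The best approximation property and \eqref{eq:res} yield
\begin{align*}
e_p(V_{k+1})^2&\le e_p(V_k)^2-2\langle R,D\rangle+a\|D\|^2=e_p(V_k)^2-a^{-1}\|\Pi_{M_k}R\|^2\\
&\le\Big(1-\frac1{2a^2}\Big)e_p(V_k)^2+\frac{\rho^k}{4a^2}.
\end{align*}
By induction, $e_p(V_k)^2\le\rho^k$. In particular, $\|X_p-X_p^{V_j}\|\le\eps$ for all $p$.

Choose $E$ of dimension $N_\cP(\eps)$ with $\dist(\cP,E)\le\eps$. Then $\|(I-\Pi_E)X_p^{V_j}\|\le2\eps$, which is \eqref{eq:competitor} for the compression step. Hence $\dim V\le2N_\cP(\eps)$. With $\vartheta=1$, inequality \eqref{eq:select} reads $\|(I-\Pi_V)X_p^{V_j}\|^2\le16\eps^2$. The triangle inequality gives $\dist(\cP,V)\le5\eps$, and \eqref{eq:res} gives the bound on $e_p(V)$.
\end{proof}

If $N_\cP(\eta)\le C_0\eta^{-\nu}$ for some $\nu>0$ and all $\eta\le1$, the sum in \eqref{eq:t} is geometric. Then $t\le C(a,\nu)C_0\eps^{-\nu}$, without the logarithm.

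\section{Computational considerations}\label{sec:cost}

\begin{theorem}\label{thm:cost}
Under the assumptions of Theorem~\ref{thm:main}, the work of Algorithm~\ref{alg} apart from its $t$ calls is
\[
O\big(ns^2(t+1)^2\big)+\operatorname{poly}\big(s,t,a,\log(1/\eps)\big).
\]
For $\cP=\Xi$, the second term also depends polynomially on $|\Xi|$. The work includes an orthonormal basis $Q$ of $V$ and the matrices $Q^TA_iQ$.
\end{theorem}

\begin{proof}
Maintain an orthonormal basis of the span of $b$ and all products computed so far. It has at most $1+st$ vectors, and at step $k$ it spans $V_k^+$. Orthogonalisation and the conversion of coordinates to vectors of $\R^n$ cost $O(n(1+st)^2)$ operations. All other work is done in these coordinates. It consists of $j+1$ applications of Lemma~\ref{lem:select} with $q\le t$ and $\gamma\ge\eps^2/(9a)$.
\end{proof}

No $n\times n$ matrix is formed, so the sparsity of the stiffness matrices is retained. We next treat the whole scalar box, measured against its own widths. The grid estimate in the proof is known; see \cite{PV}.

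\begin{corollary}\label{cor:box}
Assume \eqref{eq:ell} on $S$ only. Let $k=\lceil\frac12\sqrt a\ln(2/\eps)\rceil$, and let $\Xi$ be the grid with coordinates $\sigma_i^\circ+h_i\cos(l\pi/(4k))$, $0\le l\le4k$, where $\sigma_i^\circ$ and $h_i$ are the midpoint and half-length of $[\alpha_i,\beta_i]$. Algorithm~\ref{alg} applied to $\Xi$ returns $V$ with
\[
\dim V\le2N_S(\eps),\qquad\dist(S,V)\le13\eps .
\]
The bound \eqref{eq:t} holds with $N_S$. For fixed $s$, the other work is linear in $n$ and polynomial in $t$, $a$ and $\log(1/\eps)$.
\end{corollary}

\begin{proof}
Since $N_\Xi\le N_S$ and $|\Xi|\le(4k+1)^s$, only the distance needs proof. The Chebyshev iteration on $[1,a]$ gives a polynomial $y(\sigma)$ of total degree less than $k$ with $\|x(\sigma)-y(\sigma)\|\le2e^{-2k/\sqrt a}\le\eps$ on $S$. Thus $P=(I-\Pi_V)y$ has norm at most $6\eps$ on $\Xi$.

Substitute $\sigma_i=\sigma_i^\circ+h_i\cos\phi_i$. Let $\|P\|$ attain its maximum $P_*$ at $\phi^*$, and choose a grid point $\phi^*+\xi$ with $\|\xi\|_\infty\le\pi/(8k)$. For a unit vector $w$, the function $u\mapsto w^TP(\phi^*+u\xi)$ is bounded by $P_*$ on $\R$ and has exponential type at most $\pi/8$. By Bernstein's inequality, its derivative is at most $\pi P_*/8$ in absolute value. Taking $w$ parallel to $P(\phi^*)$ gives $(1-\pi/8)P_*\le6\eps$. Hence $P_*\le12\eps$.
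\end{proof}

\section{Lower bounds and examples}\label{sec:lower}

\subsection{The number of calls}

We say that a method is \emph{of Krylov type} if it makes calls only for vectors in the span of $b$ and the earlier products, and returns a subspace of that span. Algorithm~\ref{alg} is of this type. The product $N\log(1/\eps)$ in \eqref{eq:t} cannot be avoided in this class.

\begin{theorem}\label{thm:calls}
Let $a\ge4$ and $r\ge1$, and let $\eps>0$ be sufficiently small in terms of $a$ and $r$. There is a problem with $s=r+1$ whose matrix box satisfies \eqref{eq:ell} and $N_\cP(0)\le r$, and for which every method of Krylov type with $\dist(S,V)\le\eps$ makes more than
\[
r\Big(\frac{\sqrt a}{12}\ln\frac1\eps-1\Big)
\]
calls.
\end{theorem}

\begin{proof}
Let $k=\lfloor r\sqrt a\ln(1/\eps)/12\rfloor$. Let $\lambda_0,\dots,\lambda_k$ be the extremal points of the Chebyshev polynomial of degree $k$ for $[1,a/2]$. Put
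\[
\Lambda=\diag(\lambda_l),\quad w=(k+1)^{-1/2}(1,\dots,1)^T,\quad B=I_r\otimes\Lambda,\quad u_i=e_i\otimes w .
\]
Take $A_i=u_iu_i^T$ with $\sigma_i\in[0,1]$ for $i\le r$. Take $A_{r+1}=B$ with $\sigma_{r+1}=1$, and $b=r^{-1/2}\sum_iu_i$. Then \eqref{eq:ell} holds on the matrix box. All columns of all solutions lie in $\spn\{B^{-1}u_i\}$, so $N_\cP(0)\le r$.

With $g=w^T\Lambda^{-1}w\ge2/a$ we have
\[
x(\sigma)=r^{-1/2}\sum_{i=1}^r(1+\sigma_ig)^{-1}B^{-1}u_i .
\]
Subtract two solutions that differ only in $\sigma_i\in\{0,1\}$. This shows that $B^{-1}u_i$ is within $2a\sqrt r\eps$ of $V$. Hence there are $y_i\in V$ with $\|u_i-By_i\|\le a^2\sqrt r\eps$.

Let the calls be made for $v_1,\dots,v_t$, and set $K=[u_1,\dots,u_r,Bv_1,\dots,Bv_t]$. Each $v_l$ is a combination of the first $r+l-1$ columns of $K$, and $V\subset\operatorname{range}K$. Thus
\[
K=[u_1,\dots,u_r]J+BKC,\qquad[y_1,\dots,y_r]=KF,
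\]
where $J=[I_r,0]$, the matrix $C$ is strictly upper triangular, and $F\in\R^{(r+t)\times r}$. Consider the $r$ rows on which $B$ equals $\lambda_l$. In these rows, $K$ equals $(k+1)^{-1/2}J(I-\lambda_lC)^{-1}$. The matrix with columns $u_i-By_i$ therefore equals $(k+1)^{-1/2}P(\lambda_l)$ in these rows, where
\[
P(\lambda)=I_r-\lambda J(I-\lambda C)^{-1}F .
\]
It follows that $\|P(\lambda_l)\|^2/r\le(k+1)a^4r\eps^2\le\eps$ for small $\eps$. The inequality of arithmetic and geometric means gives $|\det P(\lambda_l)|\le\eps^{r/2}$.

Since $\det(I-\lambda C)=1$, we have $\det P(\lambda)=\det(I-\lambda C-\lambda FJ)$. This is a polynomial of degree at most $r+t$ with value $1$ at $0$. Suppose that $r+t\le k$, and put $\kappa=\sqrt{2/a}$. Lagrange interpolation at the $\lambda_l$ bounds the value at $0$ by $\eps^{r/2}$ times the modulus of the Chebyshev polynomial there. Hence
\[
1\le\eps^{r/2}\Big(\frac{1+\kappa}{1-\kappa}\Big)^k\le\eps^{r/2}e^{4\kappa k}<1,
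\]
which is a contradiction. So $r+t\ge k+1$.
\end{proof}

\subsection{Other reduced models}

Let $\cP$ be the matrix box. The \emph{compliance} of an instance is $g(p)=b^TX_pc$. A \emph{model of order $r$} consists of arbitrary matrices $\widehat A_i\in\R^{r\times r}$ and vectors $\widehat b,\widehat l\in\R^r$ such that
\[
\sum_i\widehat A_i\widehat X_pG_i=\widehat bc^T
\]
is uniquely solvable for each $p\in\cP$. Its output is $\widehat g(p)=\widehat l^{\,T}\widehat X_pc$. Neither symmetry nor any relation to the $A_i$ is required. For the Galerkin model on $V$, we have $g(p)-\widehat g(p)=e_p(V)^2$.

\begin{theorem}\label{thm:models}
Assume \eqref{eq:ell} on the matrix box $\cP$. Every model of order $r\ge1$ satisfies
\[
\sup_{p\in\cP}|g(p)-\widehat g(p)|\ge\tfrac14d_{2r}^2 .
\]
Consequently, if some model of order $r$ has error at most $\eps^2/4$, where $0<\eps\le1/2$, then Algorithm~\ref{alg} returns a Galerkin model of order at most $4r$ and error at most $25a\eps^2$.
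\end{theorem}

\begin{proof}
Let $\omega(p)=\min_{\operatorname{rank}Y\le r}\|X_p-Y\|^2$ and $\omega=\sup_p\omega(p)$. The set $\mathcal K=\{X_pX_p^T:p\in\cP\}$ is bounded. It is also convex: for $0\le u\le1$, the instance with matrices $G_i\oplus G_i'$ and vector $(\sqrt u\,c,\sqrt{1-u}\,c')$ has the solution $[\sqrt uX_p,\sqrt{1-u}X_{p'}]$. The minimax theorem and Ky Fan's principle give
\[
\min_{W\in\cW_r(\R^n)}\ \sup_{K\in\mathcal K}\langle I-W,K\rangle=\sup_{K\in\mathcal K}\ \min_{W\in\cW_r(\R^n)}\langle I-W,K\rangle=\omega .
\]
Lemma~\ref{lem:round} with $\vartheta=1$ yields $d_{2r}^2\le2\omega$.

Now fix $p$. Choose $J$ with at least one and at most $r$ orthonormal columns such that $\widehat X_p=\widehat X_pJJ^T$. The tuple $p'=(J^TG_1J,\dots,J^TG_sJ,J^Tc)$ is an instance. Multiplying the model equation by $J$ from the right shows that $\widehat X_{p'}=\widehat X_pJ$. Thus $\widehat g(p')=\widehat g(p)$.

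On the other hand, $X_{p'}J^T$ is the Galerkin approximation of $X_p$ among the matrices $YJ^T$, and its rank is at most $r$. Therefore
\[
g(p)-g(p')=\|X_p-X_{p'}J^T\|_p^2\ge\omega(p).
\]
The model errs by at least $\omega(p)/2$ at $p$ or at $p'$. This proves the lower bound. In the last assertion it gives $N_\cP(\eps)\le2r$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Singular values of the linearisation matrices}

We now take $A_i\succeq0$, $\sum_iA_i=I$ and $S=[1,a]^s$, as in the checkerboard example of \cite{AH}. The linearisation matrix $L_k\in\R^{n\times s^k}$ of that paper has the columns $A_{i_1}\cdots A_{i_k}b$. Put $\mu=(a+1)/2$ and $\theta=(a-1)/(a+1)$.

\begin{proposition}\label{prop:sv}
In this setting, let $\cP$ be the matrix box. For every subspace $V$ and all $j,k\ge0$,
\begin{align}
\dist(\cP,V)&\le\theta^j+\sum_{l<j}(\theta\sqrt s)^l\,\|(I-\Pi_V)L_l\|_2,\label{eq:sv1}\\
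\|(I-\Pi_V)L_k\|&\le\mu\,(5/\theta)^k\,\dist(\cP,V)^{1/2}.\label{eq:sv2}
\end{align}
\end{proposition}

\begin{proof}
Write $G_i=\mu(I-\theta T_i)$ and $\mathcal TX=\sum_iA_iXT_i$. The operator $\mathcal T$ is a contraction, because $\pm A_i\otimes T_i\preceq A_i\otimes I$. Hence
\[
X_p=\mu^{-1}\sum_{l\ge0}\theta^l\,\mathcal T^l(bc^T),\qquad\mathcal T^l(bc^T)=L_l\Psi_l,
\]
where $\Psi_l$ has the $s^l$ rows $c^TT_{i_l}\cdots T_{i_1}$. Since $\|\Psi_l\|\le s^{l/2}$ and $\mu(1-\theta)=1$, we obtain \eqref{eq:sv1}.

For \eqref{eq:sv2}, index a basis of $\R^m$ by the words of length at most $k$ in $s$ letters. Let $U_i$ prepend the letter $i$ and annihilate the words of length $k$. Take $T_i=(U_i+U_i^T)/2$, and let $c$ be the empty word. The columns of $\Psi_k$ that belong to the words of length $k$ then form $2^{-k}$ times a permutation matrix.

The holomorphic function
\[
F(z)=\mu^{-1}\sum_{l\ge0}(\theta z)^l(I-\Pi_V)L_l\Psi_l
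\]
has norm at most $1$ for $|z|\le1$. It has norm at most $\dist(\cP,V)\le1$ on $[-1,1]$. In a half of the unit disc, the harmonic measure of the diameter at $z$ is at least $1-\frac4\pi\arctan|z|$. The two-constants theorem therefore gives $\|F(z)\|\le\dist(\cP,V)^{1/2}$ for $|z|=\tan(\pi/8)=\sqrt2-1$. Cauchy's estimate for the $k$th coefficient and $2(\sqrt2+1)<5$ complete the proof.
\end{proof}

By \eqref{eq:sv1}, a space that approximates the matrices $L_l$ well is accurate on the whole matrix box. By \eqref{eq:sv2}, the $(r+1)$st singular value of $L_k$ is at most $\mu(5/\theta)^k\sqrt{d_r}$.

\begin{remark}\label{rem:gap}
The widths of the matrix box can be much larger than those of $S$. Let $s\ge3$, and construct $T_1,\dots,T_{s-1}$ as in the last proof, using $s-1$ letters. Take $A_i=(I+T_i)/(2s-2)$ for $i<s$ and $A_s=I-\sum_{i<s}A_i$, and let $b$ be the empty word. Then $L_k$ contains $(4s-4)^{-k}$ times a permutation matrix of order $(s-1)^k$. By \eqref{eq:sv2}, for $k\ge2$ and $r=(s-1)^k-1$ we have $d_r\ge r^{-C(a,s)}$ on the matrix box. On $S$, polynomial approximation gives widths $O(\exp(-c(a,s)r^{1/s}))$, uniformly in $k$.
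\end{remark}

\begin{remark}
The simpler rule in Algorithm~2 of \cite{AH} propagates only the truncated, projected products. Its error analysis was left open there. It admits no error bound that tends to zero with the cut-off tolerance $\delta$ uniformly over problems.

To see this, let $n=4$, $s=3$, $S=[1,2]^3$, $b=e_1$ and $E_{kl}=e_ke_l^T+e_le_k^T$. For $0<u\le1$, put
\[
H_1=E_{12}+E_{23},\quad H_2=uE_{13}+E_{34},\quad H_3=-H_1-H_2,\quad A_i=I/3+H_i/12,
\]
and take $\delta=u/20$. The first projected matrix is $[e_2,\,ue_3,\,-e_2-ue_3]/12$. Both of its nonzero singular values exceed $\delta$. The second projected matrix has norm $u/72<\delta$. The rule thus returns $\spn\{e_1,e_2,e_3\}$ for every order $j\ge2$. But as $u\to0$, the matrix $A(2,2,1)$ tends to an irreducible tridiagonal matrix, so the fourth entry of the solution has a nonzero limit.
\end{remark}

\section{Conclusions}\label{sec:con}

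For uniformly positive definite linear pencils, adaptively truncated compound Krylov subspaces attain the Kolmogorov widths up to a factor $2$ in the dimension and an absolute constant in the distance. They require no snapshots. The off-line cost is polynomial in the sense of Theorem~\ref{thm:cost} for finite training sets, for scalar boxes of fixed dimension, and for matrix boxes of any dimension. In the last case the benchmark is the width of the matrix box.

The guarantees are relative to the widths, whose decay for particular PDEs we have not estimated. Our bound on the calls contains $a^3$, and the lower bound contains $\sqrt a$; the correct power remains open. We used the ellipsoid method to establish polynomial cost and have not implemented the algorithm. An efficient solver for the selection problem, and its analysis in floating point arithmetic, are the natural next steps.

\end{document}
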